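\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def \etal {\textit{et~al.}}

\begin{document}

\title{A Short Proof that Optimal Attack in Security Diffusion Games\\ is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a security diffusion game, an attacker captures the nodes of a defended network one by one, and a node falls faster when more of its neighbours have already fallen.
Waniek, Michalak and Alshamsi proved that it is NP-complete to decide whether a given number of nodes can be captured within a time limit.
Their proof encodes 3-Set Cover in a network with five kinds of nodes.

We prove the same theorem by a reduction from Clique that adds one node and rests on one inequality.
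If all nodes are made equally resistant, the duration of an attack is bounded below by a harmonic sum, and only cliques attain the bound.
The same argument shows that the problem stays NP-complete when all numbers are polynomially bounded integers, or when the network has no defense at all, and that it is W[1]-hard when parameterized by the number of nodes to be captured.
\end{abstract}

\section{Introduction}

Security games describe how a defender should commit limited resources when an attacker can observe the commitment before acting~\cite{tambe2011}.
Waniek, Michalak and Alshamsi~\cite{waniek2018attack} combined them with the strategic diffusion model of Alshamsi~\etal~\cite{alshamsi2018}.
In the resulting \emph{security diffusion game}, the attacker chooses the whole order in which the nodes of a network are captured.
The main theorem of~\cite{waniek2018attack} states that her best-response problem, called the Optimal Attack problem, is NP-complete.

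The proof in~\cite{waniek2018attack} is a reduction from 3-Set Cover.
Its network has a seed, a node for each set, a node for each element, a node for each incidence between a set and an element, and a bundle of leaves at each element.
The leaves force the attacker to reach every element, and a case analysis shows that she cannot profit from reaching a set node through the incidence nodes.
For a related problem without a defender, Waniek~\etal~\cite[Theorem~3]{waniek2020diffusion} give a shorter reduction from Set Cover.
That reduction blocks unwanted moves with edges that carry influence in one direction only, and security diffusion games have no such edges.
We know of no other proof for either problem.

Both reductions have to restrain the way in which captured nodes speed up the capture of their neighbours.
In this work, that speed-up is itself the source of hardness.
A node captured after $i$ others has at most $i$ captured neighbours, and equality holds at every step exactly when the captured nodes form a clique.
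Hence, if all nodes are equally resistant, a suitable time limit can be met on cliques and nowhere else.
This gives a proof with no gadgets and no case analysis, in which both directions of the reduction follow from the same line.
The only outside fact it uses is the NP-completeness of Clique~\cite{karp1972}.

The ingredients have precedents.
Equalizing the resistance of nodes is the \emph{Equality} defense heuristic of~\cite{waniek2018attack}, and Appendix~A of that paper computes the activation times in a complete network, where it treats a tractable case.
Abebe~\etal~\cite[Theorem~13]{abebe2018} prove the hardness of a seeding problem in viral marketing by starting from a regular graph and setting a payoff threshold that only a clique can reach.
Borsik and Madarasi~\cite[Theorem~2.14]{borsik2025} prove the hardness of a lexicographic ordering problem by reading cliques off the numbers of earlier neighbours.
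Adding a node adjacent to all others is a standard device.
Our contribution is the observation that these elementary ideas suffice for the Optimal Attack problem.

We first prove the theorem itself (Theorem~\ref{thm:main}).
We then reuse the argument to show that the problem remains NP-complete with small integer data (Theorem~\ref{thm:robust}) and without security resources (Theorem~\ref{thm:undefended}).
Finally, we derive W[1]-hardness in the number of captured nodes and, assuming the Exponential Time Hypothesis, rule out algorithms subexponential in the number of nodes (Theorem~\ref{thm:lower}).

\section{Preliminaries}

A network $G=(V,E)$ is a finite undirected graph without loops or multiple edges, and $n=|V|$.
We write $N(v)$ for the set of neighbours of a node $v$ in $G$, and $d(v)=|N(v)|$ for its degree.
A network is \emph{regular} if all its degrees are equal.
A \emph{clique} is a set of pairwise adjacent nodes.
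The set of sequences of distinct nodes is $\Gamma(V)$, and $\gamma_i$ is the $i$-th node of $\gamma\in\Gamma(V)$.
All numbers in problem instances are rational, with numerators and denominators written in binary.

The \emph{Clique} problem asks, for a network $H$ and an integer $k$, whether $H$ has a clique of $k$ nodes.
It is NP-complete~\cite{karp1972}.
We always assume that $k$ is at least $2$ and at most the number of nodes of $H$, since the other instances are trivial.

\section{The Model of Security Diffusion Games}

We recall the model of~\cite{waniek2018attack}.

\begin{definition}[Security Diffusion Game]
The game is played on a network $G=(V,E)$ with a budget $\Phi$ and a time limit $T$.
The defender moves first and gives each node $v$ an amount $\phi(v)\geq 0$ of security resources, at most $\Phi$ in total.
The attacker sees $\phi$, picks $\gamma\in\Gamma(V)$, and activates (captures) its nodes one after another.
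Activating $v$ takes time
\[
\tau(v)=
\begin{cases}
d(v)+\phi(v) & \text{if $v=\gamma_1$ (the seed),}\\[4pt]
\dfrac{d(v)+\phi(v)}{|N(v)\cap I|} & \text{otherwise,}
\end{cases}
\]
where $I$ is the set of nodes preceding $v$ in $\gamma$, and a zero denominator means $\tau(v)=\infty$.
The attacker gains, and the defender loses, the number $\eta(\gamma,T)$ of nodes activated by time $T$.
\end{definition}

We call $d(v)+\phi(v)$ the \emph{resistance} of $v$, and we write $\tau(\gamma)$ for the sum of the activation times along $\gamma$.
Thus $\eta(\gamma,T)$ is the number of nodes in the longest prefix of $\gamma$ whose total time is at most $T$.

\section{Finding Optimal Attacks}

Once the defender has moved, the attacker faces the following problem~\cite[Definition~2]{waniek2018attack}.

\begin{definition}[Optimal Attack Problem]
Given a network $G$, security resources $\phi$, a seed $v_S$ and a time limit $T$, maximize $\eta(\gamma,T)$ over all $\gamma\in\Gamma(V)$ with $\gamma_1=v_S$.
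The decision version also takes a positive integer $r$, and asks whether the maximum is at least $r$.
\end{definition}

In words, the decision version asks for a sequence $\gamma$ of exactly $r$ distinct nodes with $\gamma_1=v_S$ and $\tau(\gamma)\leq T$.
As in~\cite{waniek2018attack}, all complexity statements refer to this version.

\subsection{Complexity Analysis of the Optimal Attack Problem}

This subsection contains the complete proof of Theorem~1 of~\cite{waniek2018attack}.

\begin{theorem}
\label{thm:main}
The Optimal Attack problem is NP-complete.
\end{theorem}

\begin{proof}
The problem is in NP, because $\tau(\gamma)$ is a sum of at most $n$ fractions of polynomial length and can be compared with $T$ exactly in polynomial time.

For hardness, let $(H,k)$ be an instance of Clique, and build the following instance of Optimal Attack.
\begin{itemize}
\item \textbf{The network:} $G$ is $H$ together with a new node $v_S$, the seed, adjacent to every node of $H$.
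\item \textbf{The security resources:} $\phi(v)=w-d(v)\geq 0$ for every node $v$ of $G$, where $w=n^2$. Every node then has resistance $w$.
\item \textbf{The goal:} $r=k+1$ nodes within time $T=w+\sum_{i=1}^{k} w/i$.
\end{itemize}
This takes polynomial time, since $T$ can be written with denominator $k!$, which has $\mathcal{O}(k\log k)$ bits.

Let $\gamma$ be any sequence of $k+1$ distinct nodes of $G$, and let $c_i$ be the number of neighbours of $\gamma_{i+1}$ among $\gamma_1,\ldots,\gamma_i$.
Since $c_i\leq i$,
\begin{equation}
\label{eq:key}
\tau(\gamma)\;=\;w+\sum_{i=1}^{k}\frac{w}{c_i}\;\geq\;w+\sum_{i=1}^{k}\frac{w}{i}\;=\;T.
\end{equation}
Equality holds if and only if $c_i=i$ for every $i$, that is, if and only if the nodes of $\gamma$ form a clique.
Hence $k+1$ nodes can be activated from $v_S$ within time $T$ exactly when $v_S$ lies in a clique of $k+1$ nodes of $G$.
As $v_S$ is adjacent to all other nodes, this happens exactly when $H$ has a clique of $k$ nodes.
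\end{proof}

\begin{example}
Let $H$ be a triangle $v_1,v_2,v_3$ with a fourth node $v_4$ adjacent only to $v_3$, and let $k=3$.
Then $w=25$ and $T=25\,(1+1+\frac12+\frac13)$.
The attack $\langle v_S,v_1,v_2,v_3\rangle$ ends exactly at time $T$.
The attack $\langle v_S,v_2,v_3,v_4\rangle$ lacks the edge $(v_2,v_4)$ and needs time $25\,(1+1+\frac12+\frac12)>T$.
\end{example}

\subsection{Small Integers and Alternative Conventions}

The proof above works for any $w\geq n-1$ of polynomial length.
We took $w=n^2$ so that the time limit can be rounded to an integer, which recovers the strong NP-completeness implicit in the reduction of~\cite{waniek2018attack}.
Conventions about the deadline, the seed and the attack sequence also vary slightly between different parts of that paper, and the next theorem shows that these differences do not matter.

\begin{theorem}
\label{thm:robust}
The Optimal Attack problem is NP-complete even when the time limit and all values of $\phi$ are integers not exceeding $n^3$.
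This remains true under any combination of the following changes:
\begin{itemize}
\item[(a)] a node counts only if it is activated strictly before the time limit;
\item[(b)] the attacker chooses the seed;
\item[(c)] consecutive nodes of the attack sequence must be adjacent;
\item[(d)] activating the seed takes no time.
\end{itemize}
\end{theorem}

\begin{proof}
Membership in NP is as before.
Take the instance from Theorem~\ref{thm:main} and replace $T$ by $T'=\lfloor T\rfloor+1$.
Since $2\leq k<n$, we have $T<w(k+1)\leq n^3$, so $T'\leq n^3$.

If the $k+1$ nodes of $\gamma$ form a clique, then $\tau(\gamma)=T<T'$.
If they do not, then $c_i\leq i-1$ for some $i\leq k$.
Either $c_i=0$ and $\tau(\gamma)=\infty$, or $i\geq2$ and comparing the sums in~\eqref{eq:key} term by term gives
\[
\tau(\gamma)-T\;\geq\;\frac{w}{i-1}-\frac{w}{i}\;=\;\frac{n^2}{i(i-1)}\;>\;1.
\]
In both cases $\tau(\gamma)>T'$.
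So, with or without~(a), the sequences of $k+1$ nodes that meet the time limit are exactly the orderings of cliques.

Change~(b) preserves the answer, because any clique of $k+1$ nodes of $G$ has at least $k$ nodes in $H$.
So does~(c), because consecutive nodes in an ordering of a clique are adjacent.
Change~(d) lowers every $\tau(\gamma)$ by $w$, and we then use the time limit $T'-w$.
\end{proof}

\subsection{Optimal Attacks on Undefended Networks}

The security resources served only to equalize resistances, which is unnecessary if $H$ is regular.

\begin{theorem}
\label{thm:undefended}
The Optimal Attack problem is NP-complete even when $\phi(v)=0$ for every node $v$.
\end{theorem}

\begin{proof}
Deciding whether a $3$-regular graph has $k$ pairwise non-adjacent nodes is NP-complete~\cite{mohar2001}.
Taking complements, Clique is NP-complete on regular networks.
Let $(H,k)$ be an instance in which every degree equals $\delta$.
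Build $G$ as in Theorem~\ref{thm:main}, and set $\phi=0$, $r=k+1$ and $T=n-1+\sum_{i=1}^k(\delta+1)/i$.
The seed has resistance $n-1$, and every other node has resistance $\delta+1$.
Thus a sequence $\gamma$ of $k+1$ distinct nodes starting with $v_S$ satisfies
\[
\tau(\gamma)\;=\;n-1+\sum_{i=1}^{k}\frac{\delta+1}{c_i}\;\geq\;T,
\]
with equality if and only if $\gamma_2,\ldots,\gamma_{k+1}$ form a clique of $H$.
\end{proof}

Apart from the fixed cost of the seed, the case $\phi=0$ is the Optimal Partial Diffusion Sequence problem of~\cite{waniek2020diffusion} in which every edge has weight $1$ in both directions.
That problem is therefore NP-complete without one-way edges as well.

\subsection{Lower Bounds for Exact Algorithms}

The reduction adds only one node to the network and one node to the solution, so known lower bounds for Clique carry over.
Recall that the Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT with $m$ variables cannot be solved in time $\mathcal{O}(2^{\varepsilon m})$.

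\begin{theorem}
\label{thm:lower}
The Optimal Attack problem is W[1]-hard when parameterized by $r$.
If ETH holds, it cannot be solved in time $2^{o(n)}L^{\mathcal{O}(1)}$, where $L$ is the length of the input.
\end{theorem}

\begin{proof}
Clique is W[1]-hard when parameterized by $k$~\cite{downey1995}, and under ETH it cannot be solved in time $2^{o(h)}$ on networks with $h$ nodes~\cite{impagliazzo2001}.
The reduction of Theorem~\ref{thm:main} runs in polynomial time and has $r=k+1$ and $n=h+1$.
\end{proof}

\section{Discussion and Conclusions}

We proved the NP-completeness of the Optimal Attack problem from one observation: among equally resistant nodes, an attack attains the harmonic lower bound exactly when it captures a clique.
The difficulty lies in the activation rule, and it is present even if the defender spends nothing.
Under ETH, it also follows that the $\mathcal{O}(2^n n^2)$ dynamic programming algorithm of~\cite{waniek2018attack} is optimal up to a constant factor in the exponent.

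Our reduction needs large cliques, and the hard part of its instances is choosing which nodes to capture.
It therefore says nothing about planar networks, networks of bounded degree, or the case $r=n$ in which the entire network must be captured.
These settings call for different arguments.

\end{document}
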